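# Tube Loss as a Pinball Loss: A Short Proof of Asymptotic Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Anand, Bandyopadhyay and Chandra (2026) state that a prediction interval (PI) obtained by minimizing the Tube loss asymptotically covers a fraction $1-\alpha$ of the data. We observe that the Tube loss is the pinball loss of a single signed residual. One inequality then gives a finite-sample form of the result, with or without features. The passage to the limit in regression uses only that a tube of zero width has the absolute loss.

The published statement is false in its full generality, so it cannot be proved verbatim. We prove coverage for every shift parameter $r\le 1/2$, including the default $r=1/2$, and for $r>1/2$ when no observation lies on the middle curve. The two one-sided limits also need their denominators to grow. Counterexamples show that neither proviso can be dropped.

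## 1 Introduction

In regression, a point prediction of a response $y$ from features $x$ is often accompanied by an interval $[\mu_1(x),\mu_2(x)]$ meant to contain $y$ with probability $1-\alpha$. The **Tube loss** of Anand et al. (2026) fits both bounds at once. Its parameter $r\in(0,1)$ determines a *middle curve* $r\mu_2+(1-r)\mu_1$.

The two bounds and the middle curve cut the training sample into four groups. From top to bottom, call their sizes $n_1,n_2,n_3,n_4$. The main theorem of Anand et al. (their Lemma 1 without features, and their Proposition 1 with features) asserts that an empirical risk minimizer satisfies, almost surely,

$$
\text{(i)}\ \ \frac{n_1}{n_2}\to\frac{\alpha}{1-\alpha},\qquad
\text{(ii)}\ \ \frac{n_4}{n_3}\to\frac{\alpha}{1-\alpha},\qquad
\text{(iii)}\ \ \frac{n_1+n_4}{n_2+n_3}\to\frac{\alpha}{1-\alpha}.
$$

Statement (iii) is the coverage guarantee. Can these limits be obtained as easily as the corresponding property of a sample quantile? And do they hold for every $r$ and every continuous distribution?

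The first answer is yes. Our proof is one short perturbation argument and, for regression, one sandwich estimate. It covers local as well as global minimizers, gives a finite-sample error bound, and also yields coverage of a new observation.

The second answer is no, for two reasons.

- For every $r>1/2$, global minimizers can undercover in the limit. We therefore assume that $r\le 1/2$ or that no observation lies on the middle curve.
- For heavy tails, (i) and (ii) can fail even at $r=1/2$. We therefore prove them under a growth condition on $n_2$ and $n_3$. Without features, this condition is automatic for global minimizers when $r=1/2$ and all moments are finite.

In regression we also make two features of the original setting explicit: the fitted bounds do not cross, and each has a free intercept.

Section 2 reviews earlier arguments. Section 3 and Appendix A contain the whole proof. Section 4, which the proof does not use, examines the provisos. Section 5 lists open questions.

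## 2 Related Work

### 2.1 Quantile regression

Koenker and Bassett (1978) showed that the residual signs at a pinball-loss minimizer are balanced, up to the number of zero residuals. Moving the intercept to obtain such a count is the classical argument, and it is the one we use. Takeuchi et al. (2006, Lemma 3) give an asymptotic version for kernel quantile regression with an unpenalized intercept.

### 2.2 Intervals through a single residual

The loss of Pouplin et al. (2024) is the pinball loss of $(y-\mu_1)(y-\mu_2)$. Our identity (2) is an analogous description of the Tube loss. For $r=1/2$, our residual is the conformity score $\max(\mu_1-y,\,y-\mu_2)$ of Romano et al. (2019).

### 2.3 The earlier argument for the Tube loss

Anand et al. (2026) also perturb the minimizer. They use two partitions of the line into ten sets each, evaluate twenty increments, and combine four limiting inequalities. For regression they refer to the lemma of Takeuchi et al. Later papers (Anand, 2025; Anand, Minz and Joel, 2025) quote the guarantee, and we know of no other proof.

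We need neither the partitions nor the outside lemma. In place of the latter we bound an indicator between two ramps, a standard device in learning theory.

## 3 Interval Estimation with the Tube Loss

### 3.1 The loss function

Fix $\alpha,r\in(0,1)$. For bounds $a\le b$, write $w=b-a$ and $m=rb+(1-r)a$. The Tube loss is

$$
L(y,a,b)=\begin{cases}
(1-\alpha)(y-b), & y>b,\\
\alpha(b-y), & m\le y\le b,\\
\alpha(y-a), & a\le y<m,\\
(1-\alpha)(a-y), & y<a.
\end{cases}\tag{1}
$$

Let $\rho$ be the pinball loss: $\rho(e)=(1-\alpha)e$ for $e\ge0$ and $\rho(e)=-\alpha e$ for $e<0$. Then (1) says

$$
L(y,a,b)=\rho(e),\qquad
e=\begin{cases}y-b, & y\ge m,\\ a-y, & y<m.\end{cases}\tag{2}
$$

We call $e$ the **excess** of $y$. It is positive outside the tube and negative strictly inside. We also take (2) as the definition when a perturbation makes $a>b$. Note the special case

$$
L(y,c,c)=(1-\alpha)\,|y-c|.\tag{3}
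$$

### 3.2 Finite-sample and asymptotic properties

Take a sample $(x_i,y_i)$, $i=1,\dots,n$, and functions $\mu_1\le\mu_2$. Put $a_i=\mu_1(x_i)$, $b_i=\mu_2(x_i)$ and $m_i=rb_i+(1-r)a_i$. Define

$$
\begin{aligned}
n_1&=\#\{i:y_i>b_i\}, & n_2&=\#\{i:m_i<y_i<b_i\},\\
n_4&=\#\{i:y_i<a_i\}, & n_3&=\#\{i:a_i<y_i<m_i\},\\
k&=\#\{i:y_i=a_i\text{ or }y_i=b_i\}, & \ell&=\#\{i:a_i<y_i=m_i<b_i\}.
\end{aligned}
$$

These six numbers add up to $n$.

Call the pair $\mu_1\le\mu_2$ **locally optimal** if adding a sufficiently small constant, of either sign, to one of the bounds never lowers $\sum_i L(y_i,a_i,b_i)$. A non-crossing local or global minimizer in a model with free intercepts has this property. A penalty that does not involve the intercepts makes no difference.

**Lemma 1.** *Let the pair be locally optimal, and suppose that $r\le1/2$ or $\ell=0$. Then*

$$
|(1-\alpha)n_1-\alpha n_2|\le k,\qquad
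|(1-\alpha)n_4-\alpha n_3|\le k,\qquad
\alpha\ell\le 2k.\tag{4}
$$

The proof is in Appendix A. It rests on the fact that moving one bound outward by $t$ subtracts $t$ from the excesses on that side of the middle curve.

Adding the first two inequalities, and using that the six counts sum to $n$, gives

$$
|n_1+n_4-\alpha n|\le 2k+\alpha(k+\ell)\le 5k.\tag{5}
$$

Thus (i) holds when $k/n_2\to0$, (ii) holds when $k/n_3\to0$, and (iii) holds when $k/n\to0$. It remains only to bound $k$.

**Corollary 1 (no features).** *Let the $y_i$ be i.i.d. with a continuous distribution function. For each large $n$, let $(a,b)$ be a global minimizer over $a\le b$, or any locally optimal pair of constants, with $r\le1/2$ or $\ell=0$. Then almost surely (iii) holds, (i) holds if $n_2\to\infty$, and (ii) holds if $n_3\to\infty$.*

*Proof.* The observations are almost surely distinct, so $k\le2$. A global minimizer is locally optimal because it has $a<b$. Indeed, if $a=b$, moving one bound slightly toward an observation outside the tube lowers the loss. ∎

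For regression, let $\mathcal F$ be the class of measurable functions from which the bounds are chosen. Anand et al. assume that the empirical risk converges uniformly to the population risk. We need this only for the pairs $(f,f)$, where by (3) it reads

$$
\varepsilon_n:=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n|y_i-f(x_i)|-E|Y-f(X)|\Big|\to0\quad\text{almost surely}.\tag{6}
$$

**Proposition 1 (regression).** *Let $(x_i,y_i)$ be i.i.d. copies of $(X,Y)$, let the conditional distribution function of $Y$ given $X$ be continuous, and assume (6). Suppose that, for some fixed $h_0>0$ and all large $n$:*

- *the fitted pair $\hat\mu_1\le\hat\mu_2$ is locally optimal, with $r\le1/2$ or $\ell=0$;*
- *$\hat\mu_1+t$ and $\hat\mu_2+t$ belong to $\mathcal F$ for all $|t|\le h_0$.*

*Then almost surely (iii) holds, (i) holds if $\liminf n_2/n>0$, and (ii) holds if $\liminf n_3/n>0$. Moreover, for a new observation,*

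$$
P\big(\hat\mu_1(X)\le Y\le\hat\mu_2(X)\mid\text{training sample}\big)\to1-\alpha\quad\text{almost surely}.
$$

*Proof.* For $0<h\le h_0$, the ramp $\psi(z)=(|z|-|z-h|+h)/(2h)$ satisfies

$$
\psi(z)\le\mathbf 1\{z>0\}\le\mathbf 1\{z\ge0\}\le\psi(z+h),\qquad
\psi(z+h)-\psi(z)\le\mathbf 1\{|z|<h\}.
$$

Let $f$ be either fitted bound and put $z=y-f(x)$. By (6), the sample means of $\psi(z)$ and $\psi(z+h)$ are within $\varepsilon_n/h$ of their population means. Hence the three numbers

$$
\tfrac1n\#\{i:y_i>f(x_i)\},\qquad \tfrac1n\#\{i:y_i\ge f(x_i)\},\qquad P(Y>f(X))
$$

differ from one another by at most

$$
2\varepsilon_n/h+E\sup_c P(|Y-c|<h\mid X).
$$

Let $n\to\infty$ and then $h\to0$. The last term tends to zero by dominated convergence, because a continuous distribution function is uniformly continuous.

Comparing the first two numbers gives $k/n\to0$, so (4) and (5) give the three limits. Comparing with the third shows that the probability of missing a new observation is $(n_1+n_4)/n+o(1)$, which tends to $\alpha$. ∎

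The original condition on the modulus of absolute continuity of the density is not needed. Some freedom in the intercepts is needed: if $\mathcal F=\{0,1\}$, $0<Y<1$ and $\alpha$ is small, the minimizer is eventually $[0,1]$ and covers everything.

## 4 Examples

In this section there are no features, and $R_n(a,b)$ and $R(a,b)$ denote the empirical and population risks on $a\le b$. The counterexamples also apply to regression, by taking a class of constants and features independent of the response.

### 4.1 The condition on $r$

**Proposition 2.** *Let $Y$ have density $g(y)=6y(1-y)$ on $[0,1]$, and let $\alpha\in(0,1)$. Almost surely:*

1. *If $r>1/2$, global minimizers exist for all large $n$, and every sequence of them has $\limsup(n_2+n_3)/n<1-\alpha$. In particular, (iii) fails.*
2. *If $r<1/2$, there is no global minimizer for any sufficiently large $n$.*

*Proof.* Let $r\ne1/2$. By symmetry, $\min_cE\rho(c-Y)$ and $\min_cE\rho(Y-c)$ have a common value $V$.

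*Step 1: $\inf R<V$.* For $r>1/2$, let $a\in(0,1)$ minimize $E\rho(a-Y)$, and take $b=1$. Points below $m$ pay $\rho(a-y)$. Points above $m$ pay $\alpha(1-y)<\alpha(y-a)=\rho(a-y)$. Thus $R(a,1)<V$. The reflection $y\mapsto1-y$ handles $r<1/2$.

*Step 2: localization.* If $m\notin(0,1)$, all points lie on one side of $m$. Then $R\ge V$, and $R_n\ge V-o(1)$ uniformly over such pairs. If $m\in(0,1)$, every point pays at least $\alpha(\min(r,1-r)\,w-1)$. So for large $n$ the pairs with $R_n<(V+\inf R)/2$, which exist by the strong law, lie in a fixed compact set.

On compact sets $R$ is continuous and $R_n\to R$ uniformly. This follows from the Glivenko–Cantelli theorem, since $y\mapsto L(y,a,b)$ has uniformly bounded variation on $[0,1]$. Therefore every limit point $(a,b)$ of empirical minimizers minimizes $R$ and has $m\in(0,1)$.

*Step 3: coverage of a limit point.* Put $p=P(a<Y<b)$. If $a=b$, then $p=0$. Otherwise differentiate

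$$
R(a,b)=\int_{-\infty}^m\rho(a-y)g(y)\,dy+\int_m^\infty\rho(y-b)g(y)\,dy
$$

along $(a-t,b+t)$ at $t=0$. The integrands contribute $\alpha p-(1-\alpha)(1-p)$. The point $m$ moves at speed $2r-1$, and the two branches of the loss differ there by $\alpha(2r-1)w$. Since the derivative vanishes,

$$
p=1-\alpha-\alpha(2r-1)^2\,w\,g(m)<1-\alpha.\tag{7}
$$

By compactness and Glivenko–Cantelli, any infinite sequence of global minimizers has $\limsup(n_2+n_3)/n<1-\alpha$.

*Step 4: existence.* For $r>1/2$, the loss at $y=m$ takes the smaller of its two branch values. So $R_n$ is lower semicontinuous, and minimizers exist by Step 2. As $k+\ell\le3$, Step 3 rules out (iii). For $r<1/2$, an infinite sequence of minimizers would contradict (5) with $k\le2$. ∎

This density is Lipschitz, and the risk converges uniformly over the constants in any bounded interval. Thus part 1 contradicts both the Lemma 1 and the Proposition 1 of Anand et al. (2026).

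The gap in their argument is the term for observations on the middle curve, which is discarded because $\ell/n\to0$. For $r\neq1/2$ that term contains a jump in the loss. It is compared with terms proportional to a step smaller than the gaps between neighbouring observations, so even one such observation matters.

### 4.2 The condition on $n_2$ and $n_3$

**Proposition 3.** *Let $P(Y>y)=u(y)=1/(1+y^2)$ for $y\ge0$, and fix $r$. For all sufficiently small $\alpha$, no sequence of intervals, however chosen, satisfies both (i) and (ii) almost surely.*

*Proof.* Let $U_{(1)}<\dots<U_{(n)}$ be the ordered values of the uniform variables $u(y_i)$. They are jointly distributed as $\Gamma_j/\Gamma_{n+1}$, where $\Gamma_j$ are the partial sums of independent standard exponentials. By the strong law,

$$
Z=\inf_j(\Gamma_j/j)\big/\sup_j(\Gamma_j/j)>0\quad\text{almost surely},
$$

and $\Gamma_{Kj}\ge KZ\,\Gamma_j$ for all positive integers $K,j$. Choose $K$ with $P(r^2KZ\ge1)\ge1/2$. Then, for every $n$, the event

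$$
E_n=\{U_{(j)}\le r^2U_{(Kj)}\text{ for all }j\le n/K\}
$$

has probability at least $1/2$.

Let $\alpha<1/(2K)$, and suppose (i) and (ii) hold. By (ii), eventually $n_4\ge1$, so $a>0$ and $m\ge rb$. By (i), eventually $n_1\ge1$ and $n_1+n_2\ge2Kn_1\ge K(n_1+1)$. With $j=n_1+1$, we get

$$
U_{(j)}\ge u(b)\ge r^2u(m)>r^2U_{(Kj)}.
$$

So $E_n$ fails for all large $n$. By Fatou's lemma, this has probability at most $1/2$. ∎

Here $Y$ has a Lipschitz density and a finite mean. For $r=1/2$ the loss is 1-Lipschitz in $y$, so $\sup|R_n-R|\le\int|F_n-F|\to0$ almost surely, where $F_n$ and $F$ are the empirical and true distribution functions. The original hypotheses therefore hold in this example too.

### 4.3 Cases in which the conditions hold

**Proposition 4.** *Let $Y$ have a continuous distribution function.*

1. *For every $r$ and $n\ge2$, there is almost surely a locally optimal pair with $\ell=0$.*
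2. *If $r=1/2$ and all moments of $Y$ are finite, global minimizers satisfy $\liminf n_2/n>0$ and $\liminf n_3/n>0$ almost surely. Hence (i), (ii) and (iii) all hold.*

*Proof.* (1) Order the sample. For $1\le j<n$, take $a=y_{(\lceil\alpha j\rceil)}$ and $b=y_{(\lceil\alpha j+(1-\alpha)n\rceil)}$. These sample quantiles minimize $\sum_{i\le j}\rho(a-y_{(i)})$ and $\sum_{i>j}\rho(y_{(i)}-b)$, respectively. Almost surely no observation equals the resulting $m$.

The map $j\mapsto\#\{i:y_i<m\}$ is nondecreasing from $\{1,\dots,n-1\}$ to itself, so it has a fixed point. Near the corresponding pair, the total Tube loss is the sum of the two expressions just minimized.

(2) Let $c$ be an $\alpha$-quantile of $Y$. Put $V=E\rho(c-Y)$ and $G(t)=E(Y-c-t)_+$. From (1),

$$
R(c,c+2t)-V=G(2t)-2\alpha G(t).
$$

If this were nonnegative for all $t>0$, then $G(2^jt)\ge(2\alpha)^jG(t)$ for all $j$. That is impossible, since $G(t)>0$ for small $t$ and $G$ decays faster than every power. Hence $\limsup_n\min R_n<V$.

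Suppose that $n_2/n\to0$ along a subsequence. By (4) and (5), $n_1/n\to0$ and $n_4/n\to\alpha$. Along a further subsequence, $a$ therefore converges to an $\alpha$-quantile of $Y$. All but $o(n)$ observations pay $\rho(a-y_i)$. By Cauchy–Schwarz, the exceptional observations contribute $o(n)$ to $\sum_i\rho(a-y_i)$. Thus $\liminf R_n(a,b)\ge V$ along this subsequence, a contradiction. Reflection gives the claim for $n_3$. ∎

## 5 Future Works

Propositions 2 and 4 indicate that, for $r\ne1/2$, local minimizers with no observation on the middle curve are the appropriate objects for a coverage guarantee. It would be useful to know when gradient methods approach such pairs. We also leave open which regression models guarantee that both inner groups keep a positive share of the sample.

## References

Anand, P. (2025). Uncertainty quantification in SVM prediction. arXiv:2505.15429.

Anand, P., Bandyopadhyay, T. and Chandra, S. (2026). Tube Loss: A novel loss function for prediction interval estimation. *Transactions on Machine Learning Research*. arXiv:2412.06853.

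Anand, P., Minz, A. and Joel, A. (2025). Tube loss based deep networks for improving the probabilistic forecasting of wind speed. arXiv:2505.18284.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

Pouplin, T., Jeffares, A., Seedat, N. and van der Schaar, M. (2024). Relaxed quantile regression: Prediction intervals for asymmetric noise. *International Conference on Machine Learning*. arXiv:2406.03258.

Romano, Y., Patterson, E. and Candès, E. (2019). Conformalized quantile regression. *Advances in Neural Information Processing Systems* 32.

Takeuchi, I., Le, Q. V., Sears, T. D. and Smola, A. J. (2006). Nonparametric quantile estimation. *Journal of Machine Learning Research* 7, 1231–1264.

## Appendix A: Proof of Lemma 1

Move one bound outward by a small amount $t$ of either sign. Set $D=(1-\alpha)n_1-\alpha n_2$ if it is the upper bound, and $D=(1-\alpha)n_4-\alpha n_3$ if it is the lower bound.

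No observation off the middle curve changes side. By (2), the excesses on the side of the moved bound decrease by $t$, and those on the other side stay fixed. So the observations counted in $n_1,\dots,n_4$ change the total loss by exactly $-tD$. Each of the $k$ observations on a bound adds at most $|t|$.

An observation counted in $\ell$ adds nothing. It pays $\alpha(1-r)w$, where $w=b_i-a_i$. If the curve moves down, its loss is unchanged or falls by $\alpha|t|$. If the curve moves up, it changes side and pays at most $\alpha rw\le\alpha(1-r)w$. This is the only use of $r\le1/2$.

Local optimality now gives

$$
0\le-tD+k|t|
$$

for both signs of $t$, that is, $|D|\le k$.

Finally, when the upper bound is lowered, each of the $\ell$ middle observations saves $\alpha|t|$. The same inequality then reads $0\le|t|\,(D+k-\alpha\ell)$, so $\alpha\ell\le2k$. ∎
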